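# The Lyapunov exponent of products of random matrices close to the identity: natural boundaries beyond SL(2,ℝ)

Claude

*Autonomous unpublished manuscript*

**Abstract.** For products of random matrices close to the identity in SL(2,ℝ), the Lyapunov exponent is known in terms of Gauss's hypergeometric function. We prove that no other non-compact simple Lie algebra admits a general formula of this kind. In the continuum regime, the largest exponent of any non-trivial irreducible representation is a function of the means and covariances. This function continues meromorphically outside an analytic hypersurface if and only if the algebra is 𝔰𝔩(2,ℝ). In all other cases it has, for almost every mean, a natural boundary on a particular line of covariances. Moreover, its restriction to almost every line or plane satisfies no algebraic differential equation. The results cover real 3×3 matrices, complex 2×2 matrices, and the smallest positive exponent for the transfer-matrix groups of multichannel wires. We also treat the one-dimensional Anderson model with any bounded, non-constant, i.i.d. potential, whose complex characteristic exponent satisfies no algebraic partial differential equation in the energy and the coupling.

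**Keywords.** Random matrices · Lyapunov exponent · Iwasawa decomposition · Natural boundary · Differential transcendence · Anderson localisation

## 1 Introduction

The localisation lengths of a disordered wire and the stretching rates of a random flow are governed by Lyapunov exponents of products of random matrices [1]. Exact values are rare. The classical examples, such as those of Halperin [2] and Lloyd [3], each depend on a special choice of the disorder, as do the formulae of Imkeller and Lederer [4] for planar stochastic equations.

Comtet, Luck, Texier and Tourigny [5] found a regime in which no special choice is needed. For matrices close to the identity in SL(2,ℝ), they expressed the exponent through hypergeometric functions, for arbitrary means and covariances. Their paper ends by suggesting that complex 2×2 matrices can be handled too, and by posing the problem of larger matrices.

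Beyond SL(2,ℝ), the known solutions again concern special families. They include isotropic noise [6] and complex white-noise potentials with a fixed phase [7]. Grabsch [8] has recently obtained the whole Lyapunov spectrum of an isotropic multichannel Schrödinger equation, and leaves anisotropic wires as an open problem. Tourigny [9] studies some anisotropic products in SL(d,ℝ) by expanding about an angular Laplacian.

In this paper we show that the general solution of [5] has no counterpart for any other non-compact simple Lie algebra. The obstruction is a property of the exponent as an analytic function, and so it does not depend on the method of solution.

### 1.1 Contents of the paper

The paper has four parts.

1. The rest of this introduction defines the continuum regime, states the results and explains the mechanism in an example.
2. Sec. 2 continues the exponent to complex parameters and gives three criteria on power series. Two of them are proved in the appendix.
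3. Sec. 3 contains the main calculation, which locates poles at arbitrarily high orders of a perturbative expansion. Sec. 4 deduces Theorems 1 and 2.
4. Sec. 5 treats the Anderson model, and Sec. 6 is a summary.

### 1.2 The Iwasawa decomposition and the continuum regime

Let $G$ be a connected group of real matrices whose Lie algebra $\mathfrak g$ is simple and non-compact. Complex groups are regarded as real groups. We use standard structure theory [10].

In a suitable basis $\mathfrak g=\mathfrak k\oplus\mathfrak p$, where $\mathfrak k$ consists of antisymmetric and $\mathfrak p$ of symmetric matrices. The scalar product is $\operatorname{tr}(XY^T)$. We write $(Y_i)$ and $(P_i)$ for orthonormal bases of $\mathfrak k$ and $\mathfrak p$, and $K$ for the compact connected group with algebra $\mathfrak k$.

Let $\mathfrak a\subset\mathfrak p$ be maximal Abelian. Let $\rho$ be half the sum of the positive restricted roots, counted with multiplicity, and let $N$ be the nilpotent group of the negative ones. For $\chi\in\mathfrak a^*$, the Iwasawa decomposition defines a real-analytic function on $G$:
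$$\sigma(n\,e^{H}k):=\chi(H),\qquad n\in N,\ H\in\mathfrak a,\ k\in K .$$

Consider products of the matrices
$$\exp\big(hA+\sqrt{2h}\,\xi_n\big),\tag{1.1}$$
where $A\in\mathfrak g$ and the $\xi_n\in\mathfrak g$ are i.i.d., bounded and centred, with covariance $C=\sum_i Z_i\otimes Z_i$. The continuum regime $h\to0$ is described by the Stratonovich equation
$$dM_t=M_t\Big(A\,dt+\sqrt2\sum_iZ_i\circ dB^i_t\Big).$$
Our subject is the scaling function
$$\gamma(A,C):=\lim_{t\to\infty}\sigma(M_t)/t.\tag{1.2}$$
We show in Sec. 2.1 that it is well defined and real-analytic for positive definite $C$.

All the Lyapunov exponents are of the form (1.2) [11]. For instance, the highest restricted weight $\chi$ of an irreducible representation gives the largest exponent in that representation. Throughout we assume
$$\langle\chi,\rho\rangle\neq0.\tag{1.3}$$
The formula for the Laplacian of $G/K$ in Iwasawa coordinates [12] shows that $2\langle\chi,\rho\rangle$ is the value of $\gamma$ for isotropic noise; see (2.1). Condition (1.3) holds for:

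- the largest exponent in every non-trivial irreducible representation;
- every exponent of SL(d,ℝ) and SL(d,ℂ), except the middle one when $d$ is odd;
- every exponent of the transfer-matrix groups Sp(2n,ℝ), SU(n,n) and SO\*(4n), $n\ge2$. This includes the smallest positive one, which is the inverse localisation length.

### 1.3 Statement of the results

The formula of [5] involves special functions whose indices, as well as their arguments, depend on the parameters. A useful notion of closed form must allow for this.

**Definition.** A meromorphic function on a connected open set $\mathcal U\subset\mathbb C^q$ is *tame* if there is an entire function $\Theta\not\equiv0$ such that it continues meromorphically along every path in $\{\Theta\ne0\}$ that starts in $\mathcal U$.

The continuation may be infinitely many-valued, with arbitrary singularities on $\{\Theta=0\}$. Since $\mathcal U\setminus\{\Theta=0\}$ is connected, tameness depends only on a germ, and so it makes sense for real-analytic functions. Rational expressions in Gamma, Airy, Bessel, Whittaker and hypergeometric functions are tame when their arguments and indices are algebraic in the variables.

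**Theorem 1.** *Let $\mathfrak g$ be simple and non-compact, and assume (1.3). The function $\gamma(A,C)$ is tame if and only if $\mathfrak g\cong\mathfrak{sl}(2,\mathbb R)$.*

The "if" part is essentially contained in [5]. The next theorem shows how solvability fails in the other cases. An *algebraic differential equation* is a non-trivial polynomial relation over $\mathbb C$ between the variables, the function and finitely many of its derivatives. For $J\in\mathfrak k$, put
$$C_a:=\sum_iY_i\otimes Y_i+a\,J\otimes J.\tag{1.4}$$
This is isotropic rotational noise, with an extra component of strength $a$ along $J$. It generalises the "distance disorder" of [5].

**Theorem 2.** *Let $\mathfrak g\not\cong\mathfrak{sl}(2,\mathbb R)$ be simple and non-compact, and assume (1.3).*

*(i) There are $J\in\mathfrak k$ and $b>0$ such that the following holds for Lebesgue-almost every $A\in\mathfrak g$. The function $a\mapsto\gamma(A,C_a)$, $a>0$, extends meromorphically to $\mathbb C\setminus(-\infty,0]$, but it cannot be continued meromorphically across any point of $(-\infty,-b]$.*

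*(ii) The restriction of $\gamma$ to almost every line through the set of real $(A,C)$ with $C$ positive definite satisfies no algebraic differential equation. Its restriction to almost every two-dimensional plane through that set satisfies no algebraic partial differential equation.*

The two parts exclude different things. Functions of one variable that continue along all paths avoiding a countable set form a class closed under composition, integration, and the solution of algebraic and linear differential equations [13]. Part (i) excludes this class. Part (ii) also excludes differentially algebraic functions that do have natural boundaries, such as modular forms.

For real 2×2 matrices, closeness to the identity cannot be dropped either. Consider the Anderson model
$$(\mathcal H\psi)_x=\psi_{x+1}+\psi_{x-1}+\varepsilon v_x\psi_x,\qquad x\in\mathbb Z,$$
and its complex characteristic exponent
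$$\Omega(E,\varepsilon):=\mathbb E\,\langle0|\ln(E-\mathcal H)|0\rangle,\qquad\operatorname{Im}E>0.$$
The boundary values of $\Omega$ give the Lyapunov exponent and the integrated density of states.

**Theorem 3.** *Let the $v_x$ be real, i.i.d., bounded and not almost surely constant. Then $\Omega(E,\varepsilon)$ is not tame, and it satisfies no algebraic partial differential equation in $(E,\varepsilon)$.*

This covers the binary and uniform distributions. Some condition on the tails is necessary, because $\Omega$ is elementary for the Cauchy distribution [3].

### 1.4 Outline of the method

We take the covariance (1.4) and the mean $A=\omega J+\varepsilon X$, where $X\in\mathfrak p$ is a pure strain. We then expand $\gamma$ in powers of $\varepsilon$. The coefficients are rational in $a$, and their denominators are eigenvalues of the unperturbed angular diffusion.

For SL(2,ℝ) this diffusion lives on a circle. Its eigenvalues are $(b+a)m^2-i\omega m$, for a constant $b$. They vanish at $a=-b+i\omega/m$, and these zeros accumulate at a single point.

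For SL(2,ℂ) it lives on a sphere, and there are two quantum numbers. The eigenvalues are $b\,l(l+1)+am^2-i\omega m$, with $|m|\le l$. Their zeros
$$a=-\frac{b\,l(l+1)}{m^2}+\frac{i\omega}{m}$$
accumulate on a whole half-line. The main work is to prove, for all groups at once, that enough of these zeros are poles of the coefficients. Each residue is a sum of many terms of varying sign, so cancellation has to be ruled out. Table 1 lists the cases.

| Model | Relevant denominators | Accumulation set | Sec. |
|---|---|---|---|
| 𝔰𝔩(2,ℝ) | $(b+a)m^2-i\omega m$ | one point | 4.4 |
| Other non-compact simple algebras | $b\,l(l+\eta)+am^2-i\omega m$ | a half-line | 3, 4 |
| Anderson model, $E=z+1/z$ | $1-z^{2l}$ | the band | 5 |

*Table 1. Denominators of the expansions and the accumulation of their zeros.*

The idea of testing solvability by the poles of series coefficients is due to Guttmann and Enting [14]. Bousquet-Mélou and Rechnitzer [15] made it a rigorous test for linear differential equations. Our criterion for non-linear equations adapts an argument of Hurwitz [16]. Our criterion for tameness is a simple version of Khovanskii's results on continuation along analytic subsets [13]. Accumulating poles of the coefficients do not by themselves give a natural boundary for the sum; that step uses Rothstein's extension theorem.

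## 2 Basic tools

### 2.1 The exponent as a meromorphic function

For $Z\in\mathfrak g$, set
$$\mathscr D_Zf(g):=\frac{d}{dt}f(ge^{tZ})\Big|_{t=0},$$
and extend this complex-linearly. Then $[\mathscr D_Z,\mathscr D_{Z'}]=\mathscr D_{[Z,Z']}$. The generator of $M_t$ is
$$\mathscr L=\mathscr D_A+\sum_i\mathscr D_{Z_i}^2 .$$
It depends linearly on $(A,C)$, and so it is defined for complex parameters.

Let $K_0$ be the centraliser of $\mathfrak a$ in $K$. The compact connected manifold $S=K_0\backslash K$ plays the role of the projective line. Functions on $S$ are identified with functions on $G$ that are left-invariant under $N$, $\exp\mathfrak a$ and $K_0$. The $\mathscr D_Z$ act on them as vector fields, and each $\mathscr D_Z\sigma$ is a function on $S$. We write $\langle f\rangle$ for the mean over $K$. We have [12]
$$\mathscr D_Y\sigma=0\quad(Y\in\mathfrak k),\qquad\sum_i\mathscr D_{P_i}^2\sigma=2\langle\chi,\rho\rangle.\tag{2.1}$$

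Let $\mathcal P_+$ be the set of real $(A,C)$ for which the second-order part of $\mathscr L$ is positive definite on $S$. It is open and convex. It contains all pairs with $C$ positive definite, and all pairs $(A,C_a)$ with $a\ge0$. Consider the equation
$$\boxed{\ \mathscr L(\sigma+u)=\gamma,\qquad\langle u\rangle=0,\ }\tag{2.2}$$
for a function $u$ on $S$ and a constant $\gamma$. This is a form of Khasminskii's formula [17].

The operator $\mathscr T(u,c)=\mathscr Lu-c$ maps $\{u\in H^2(S):\langle u\rangle=0\}\oplus\mathbb C$ to $L^2(S)$. On $\mathcal P_+$ it is Fredholm of index zero, and it is injective by the maximum principle. Hence (2.2) has a unique solution, which is smooth and depends analytically on $(A,C)$.

If in addition $C\ge0$, Itô's formula shows that $(\sigma+u)(M_t)-\gamma t$ is a martingale with quadratic variation $O(t)$. So the constant in (2.2) is the almost sure limit (1.2). A Taylor expansion of $\sigma+u$ shows likewise that the product of the matrices (1.1) has exponent $h\gamma+O(h^{3/2})$.

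Now consider the complex $(A,C)$ for which $\mathscr L$ is elliptic on $S$, and let $\mathcal E$ be the connected component that contains $\mathcal P_+$. On $\mathcal E$, the operators $\mathscr T$ form a holomorphic Fredholm family that is invertible somewhere. By the analytic Fredholm theorem, $\gamma$ is meromorphic on $\mathcal E$.

For the covariance $C_a$, the principal symbol is $q_0+aq_1$, where $q_0$ is positive definite and $q_1\ge0$. It has no non-zero real root when $a\notin(-\infty,0]$, and it does not involve $A$. Therefore
$$\gamma(A,C_a)\ \text{ is meromorphic on }\ \mathfrak g_{\mathbb C}\times\big(\mathbb C\setminus(-\infty,0]\big).\tag{2.3}$$
For each real $A$, the operator $\mathscr T$ is invertible for all $a$ outside a discrete subset of the cut plane.

### 2.2 Three criteria

Let $\mathbb U$ be the upper half-plane. In the first two lemmas, $f(x,y)$ is meromorphic on a connected open subset of $\mathbb C\times\mathbb C^q$ containing $\mathbb U\times\{0\}$, and is holomorphic at a dense set of points of $\mathbb U\times\{0\}$.

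We say that $f$ *crosses* at $x_0\in\mathbb R$ if some meromorphic function on a polydisc $D\times B$ centred at $(x_0,0)$ agrees with $f$ near $(D\cap\mathbb U)\times\{0\}$.

**Lemma 1.** *Suppose that $f$ crosses at $x_0$. Fix $y\in\mathbb C^q$ and write $f(x,\varepsilon y)=\sum_nf_n(x)\varepsilon^n$. Then all the $f_n$ extend holomorphically to a common punctured neighbourhood of $x_0$.*

*Proof.* The plane of the variables $(x,\varepsilon)$ is not contained in the polar set. Near $(x_0,0)$ we may therefore write the extension as $g/(\varepsilon^kh)$, with $g,h$ holomorphic and $h(x,0)\not\equiv0$. Its Laurent coefficients in $\varepsilon$ are holomorphic wherever $h(x,0)\neq0$. ∎

**Lemma 2.** *If $f$ is tame, it crosses at every real point outside a discrete set.*

**Lemma 3.** *Let $\sum_{n\ge0}f_n(x)\varepsilon^n$ be a formal series with rational coefficients $f_n\in\mathbb C(x)$. If it satisfies an algebraic partial differential equation, then the number of poles of $f_n$ that are not poles of any of $f_0,\dots,f_{n-1}$ is bounded in $n$.*

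Lemmas 2 and 3 are proved in the appendix.

## 3 The weak-strain expansion

In this section $\mathfrak g\not\cong\mathfrak{sl}(2,\mathbb R)$.

### 3.1 Choice of the parameters

There exist non-zero $J\in\mathfrak k$ and $X_0\in\mathfrak p$ with $[J,X_0]=0$. To see this, we distinguish three cases.

- If $\dim\mathfrak a\ge2$, take $X_0\neq0$ in the kernel of a restricted root, and $J=Z-Z^T$ for a corresponding root vector $Z$.
- If $\dim K_0>0$, take $X_0$ in $\mathfrak a$ and $J$ in the Lie algebra of $K_0$.
- Otherwise $\mathfrak a$ is a one-dimensional Cartan subalgebra, and $\mathfrak g\cong\mathfrak{sl}(2,\mathbb R)$.

This is the only step at which $\mathfrak{sl}(2,\mathbb R)$ is excluded.

The kernel of the action of $\mathfrak k$ on $\mathfrak p$ is an ideal of $\mathfrak g$, and hence is zero. So $J$ acts on $\mathfrak p$ as a non-zero antisymmetric map. After rescaling $J$, we can choose $X_+\neq0$ in $\mathfrak p_{\mathbb C}$ and $X_-=\overline{X_+}$ such that
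$$[J,X_e]=ie\,X_e,\qquad e\in\{-1,0,1\}.$$
For real $s$ and real $\omega\neq0$, put $X=sX_0+X_++X_-\in\mathfrak p$ and
$$f(a,\varepsilon):=\gamma(\omega J+\varepsilon X,\,C_a)=\sum_{n\ge1}\gamma_n(a)\,\varepsilon^n.\tag{3.1}$$

**Proposition 4.** *The $\gamma_n$ are rational in $a$. There are constants $b>0$, $\eta\ge0$ and an infinite set $\Lambda$ of positive integers such that the following holds for almost every $(\omega,s)$. For every $l\in\Lambda$, each of the $l$ points*
$$\boxed{\ a_{l,m}=-\frac{b\,l(l+\eta)}{m^2}+\frac{i\omega}{m},\qquad1\le m\le l,\ }\tag{3.2}$$
*is a pole of $\gamma_{2l}$, and is not a pole of $\gamma_n$ for any $n<2l$.*

The proof occupies the rest of this section.

### 3.2 The coefficient of order n

Take $a>0$. We have $\mathscr L=\mathscr L_0+\varepsilon\mathscr D_X$, where
$$\mathscr L_0=\sum_i\mathscr D_{Y_i}^2+a\mathscr D_J^2+\omega\mathscr D_J,\qquad\mathscr L_0\sigma=0.$$
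Let $\mathscr R$ be the inverse of $-\mathscr L_0$ on functions of mean zero, extended by $\mathscr R1=0$. Solving (2.2) order by order gives
$$\gamma_n=\big\langle\mathscr D_X(\mathscr R\mathscr D_X)^{n-1}\sigma\big\rangle.\tag{3.3}$$

We transfer this expression to the tensor powers of $\mathfrak p_{\mathbb C}$. Define
$$\pi_n(Z_n\otimes\dots\otimes Z_1):=\mathscr D_{Z_n}\cdots\mathscr D_{Z_1}\sigma,\qquad\tau_n(\cdot):=\langle\pi_n(\cdot)\rangle.$$
By (2.1), $\pi_n$ commutes with the action of $K$, and so the linear form $\tau_n$ is $K$-invariant.

Let $\Gamma_k$ be the Casimir operator $-\sum_iY_i^2$ for the action of $K$ on the factors $1,\dots,k$, numbered from the right. The $\Gamma_k$ are Hermitian and non-negative. They commute with one another and with the action of $K$ on all the factors.

Let $w\in\mathfrak p_{\mathbb C}^{\otimes k}$ satisfy $\Gamma_kw=\lambda w$ and $Jw=i\mu w$. Then $\pi_k(w)$ is constant if $\lambda=0$, and has mean zero otherwise. In both cases $\mathscr R\pi_k(w)=r(\lambda,\mu)\,\pi_k(w)$, where
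$$r(\lambda,\mu)=\frac1{\lambda+a\mu^2-i\omega\mu}\quad(\lambda>0),\qquad r(0,\mu)=0.$$
Now expand each $X$ in (3.3). The action of $J$ on the first $k$ factors commutes with $\Gamma_1,\dots,\Gamma_k$, so induction gives
$$\gamma_n=\sum_{e\in\{-1,0,1\}^n}s^{\,\#\{k:\,e_k=0\}}\ \tau_n\Big(\prod_{k=1}^{n-1}r(\Gamma_k,m_k)\ X_{e_n}\otimes\dots\otimes X_{e_1}\Big),\tag{3.4}$$
where $m_k=e_1+\dots+e_k$. In particular, $\gamma_n$ is rational in $a$. By the invariance of $\tau_n$, only sequences with $m_n=0$ contribute.

### 3.3 The largest eigenvalue of the Casimir operator

Since $\mathfrak g$ is simple, there are two possibilities [10]. Either $\mathfrak p_{\mathbb C}=\mathfrak q$ is irreducible under $K$, or $\mathfrak p_{\mathbb C}=\mathfrak q\oplus\bar{\mathfrak q}$ with $\mathfrak q$ irreducible. In the second case, a central element of $\mathfrak k$ acts on the two summands by opposite non-zero scalars.

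Fix a Cartan subalgebra $\mathfrak t$ of $\mathfrak k$ and a system of positive roots, with half-sum $\delta$. Let $\beta\ne0$ be the highest weight of $\mathfrak q$, and $E_\beta$ a highest weight vector. Set
$$c_l:=l^2|\beta|^2+2l\langle\beta,\delta\rangle=b\,l(l+\eta),\qquad b:=|\beta|^2.$$
This defines $b>0$ and $\eta\ge0$.

Let $W_l$ be the span of the tensors $(kE_\beta)^{\otimes l}$, $k\in K$, and of their complex conjugates. It is irreducible in the first case. In the second it is the sum of two inequivalent, mutually conjugate, irreducible modules. In both cases it consists of symmetric tensors, and
$$W_l\subset W_{l-k}\otimes W_k\qquad(1\le k<l).\tag{3.5}$$
Let $\Pi_l$ be the orthogonal projection on $W_l$.

**Lemma 5.** *The largest eigenvalue of $\Gamma_l$ on $\mathfrak p_{\mathbb C}^{\otimes l}$ is $c_l$, and its eigenspace is $W_l$. For $1\le m\le l$,*
$$w_{l,m}:=\Pi_l\big(X_0^{\otimes(l-m)}\otimes X_+^{\otimes m}\big)\neq0.$$

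*Proof.* The Casimir eigenvalue for the highest weight $\nu$ is $|\nu|^2+2\langle\nu,\delta\rangle$. In a tensor product of irreducible modules, the sum of the highest weights occurs once as a highest weight, and all other components have strictly smaller eigenvalue. This proves the first assertion when $\mathfrak p_{\mathbb C}$ is irreducible.

Otherwise $\bar{\mathfrak q}$ is the dual of $\mathfrak q$. Its highest weight $\beta'\neq\beta$ satisfies $|\beta'|=|\beta|$ and $\langle\beta',\delta\rangle=\langle\beta,\delta\rangle$. Hence $|k\beta+(l-k)\beta'|<l|\beta|$ for $0<k<l$, and the mixed tensor products have only smaller eigenvalues.

For the second assertion, we may assume that $X_+$ is not orthogonal to $\mathfrak q$, by exchanging $\mathfrak q$ and $\bar{\mathfrak q}$ if necessary. The real vector $X_0$ is not orthogonal to $\mathfrak q$ either. So the scalar products $(X_0,kE_\beta)$ and $(X_+,kE_\beta)$ are non-zero analytic functions on the connected group $K$. It follows that
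$$\big(w_{l,m},(kE_\beta)^{\otimes l}\big)=(X_0,kE_\beta)^{l-m}(X_+,kE_\beta)^m$$
does not vanish identically. ∎

### 3.4 The invariant form on the top eigenspace

**Lemma 6.** *There are real numbers $\kappa_l$ such that $\tau_{2l}(\bar w\otimes w)=\kappa_l|w|^2$ for all $w\in W_l$. The set $\Lambda:=\{l:\kappa_l\ne0\}$ is infinite.*

*Proof.* The sesquilinear form $\tau_{2l}(\bar w\otimes w')$ is $K$-invariant. By Schur's lemma it is a scalar $\kappa_l$ on the component generated by $E_\beta^{\otimes l}$. If there is a second component, the form equals $\bar\kappa_l$ on it, and there are no cross terms. It remains to show that the $\kappa_l$ are real and that infinitely many are non-zero.

The Hermitian matrix $H=[E_\beta,\bar E_\beta]\in\mathfrak k_{\mathbb C}$ commutes with $\mathfrak t$, and so lies in $\mathfrak t_{\mathbb C}$. For $T\in\mathfrak t_{\mathbb C}$,
$$\operatorname{tr}(HT)=\beta(T)\,|E_\beta|^2.$$
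Thus $H\neq0$ and $\beta(H)>0$. Rescale $E_\beta$ so that $\beta(H)=2$. Then $E_\beta+\bar E_\beta$, $i(E_\beta-\bar E_\beta)$ and $iH$ span a copy of $\mathfrak{su}(1,1)$ in $\mathfrak g$. It integrates to a homomorphism $\mathrm{SU}(1,1)\to G$ that sends the diagonal subgroup into $K$.

The function
$$\Phi(g):=\int_K\sigma(kg)\,dk$$
is real-analytic and invariant under $K$ on both sides. Moreover $\tau_n(Z_n\otimes\dots\otimes Z_1)$ is the value of $\mathscr D_{Z_n}\cdots\mathscr D_{Z_1}\Phi$ at the identity. Pull $\Phi$ back to SU(1,1), and extend it holomorphically near the identity of SL(2,ℂ). Invariance under $\mathfrak t$ gives
$$\Phi\big(e^{y\bar E_\beta}e^{xE_\beta}e^{hH}\big)=\psi(xy),\qquad\psi(r):=\sum_{l\ge1}\frac{\kappa_l|E_\beta|^{2l}}{l!^2}\,r^l .$$
With $y=\tanh t$, $x=\sinh t\cosh t$ and $e^h=\cosh t$, this becomes
$$\Phi\big(e^{t(E_\beta+\bar E_\beta)}\big)=\psi(\sinh^2t)\tag{3.6}$$
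for small real $t$. The left-hand side is real, and hence so are the $\kappa_l$.

Since $W_1=\mathfrak p_{\mathbb C}$, Equations (2.1) and (1.3) give $\kappa_1\dim\mathfrak p=2\langle\chi,\rho\rangle\neq0$. So $\psi$ is not constant.

If $\psi$ were a polynomial, (3.6) would hold for all real $t$ by analyticity, and its right-hand side would grow exponentially. But the left-hand side is $O(|t|)$, because the functions $\mathscr D_Z\sigma$ are bounded. Hence $\Lambda$ is infinite. ∎

### 3.5 Calculation of the residues

The projection on the $K$-invariant tensors commutes with the $\Gamma_k$ and does not change $\tau_n$. We may therefore evaluate (3.4) on invariant tensors. On these, each $Y_i$ acts on the factors $1,\dots,k$ as minus its action on the factors $k+1,\dots,n$. So $\Gamma_k$ coincides with the Casimir operator of the latter factors, and Lemma 5 gives
$$\Gamma_k\le c_{\min(k,\,n-k)}.\tag{3.7}$$

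For $\lambda>0$, the denominator of $r(\lambda,\mu)$ vanishes at $a_{l,m}$ only if $\mu=m$ and $\lambda=c_l$, as one sees from its imaginary and real parts. The $c_l$ increase strictly. By (3.7), $\gamma_n$ is therefore regular at $a_{l,m}$ for $n<2l$.

For $n=2l$, only the middle factor $k=l$ can be singular. This requires $m_l=m$, and it selects the invariant tensors in $W_l\otimes W_l$. On these tensors (3.5) gives $\Gamma_k=\Gamma_{2l-k}=c_k$ for $k\le l$. At $a=a_{l,m}$, the remaining denominators are thus the numbers
$$d(k,\mu)=c_k-c_l\,\frac{\mu^2}{m^2}-i\omega\,\frac{\mu(m-\mu)}m,\qquad1\le k<l,\tag{3.8}$$
none of which is zero.

The residue is a polynomial in $s$, with coefficients rational in $\omega$. Since $m_l=m$ and $m_{2l}=0$, each half of the sequence $e$ contains at most $l-m$ zeros. The power $s^{2(l-m)}$ comes from the sequences whose first half has entries in $\{0,1\}$ and whose second half has entries in $\{0,-1\}$.

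Because $W_l$ consists of symmetric tensors, $\Pi_l$ maps these two halves to $w_{l,m}$ and $\bar w_{l,m}$, whatever the order of their entries. Reading the second half backwards, we obtain
$$\boxed{\ \operatorname*{Res}_{a=a_{l,m}}\gamma_{2l}=\frac{\kappa_l\,|w_{l,m}|^2}{m^2}\ U_{l,m}(\omega)^2\,s^{2(l-m)}+\text{lower powers of }s,\ }\tag{3.9}$$
where
$$U_{l,m}(\omega):=\sum_{\mu}\ \prod_{k=1}^{l-1}\frac1{d(k,\mu_k)}.$$
The sum runs over the paths from $\mu_0=0$ to $\mu_l=m$ with steps $0$ or $1$.

To show that $U_{l,m}\not\equiv0$, let $\omega\to\infty$. By (3.8), each visit to a level $0<\mu<m$ contributes a factor of order $1/\omega$. The dominant paths visit each such level exactly once. Put $j=l-m$. A dominant path waits $p$ steps at level $0$, climbs without stopping, and then waits $j-p$ steps at level $m$. So $\omega^{m-1}U_{l,m}$ tends to a non-zero multiple of
$$\Sigma:=\sum_{p=0}^j\ \prod_{k=1}^p\frac1{c_k}\ \prod_{k=p+m}^{l-1}\frac1{c_k-c_l}.$$

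This alternating sum can be evaluated. We have $c_k-c_l=-b(l-k)(l+k+\eta)$. With $(x)_p=x(x+1)\cdots(x+p-1)$, it follows that
$$\prod_{k=1}^pc_k=b^p\,p!\,(1+\eta)_p,\qquad\prod_{k=p+m}^{l-1}(c_k-c_l)=(-b)^{j-p}\,(j-p)!\,\frac{(l+m+\eta)_j}{(l+m+\eta)_p}.$$
The Chu–Vandermonde identity ${}_2F_1(-j,x;y;1)=(y-x)_j/(y)_j$ now gives
$$\Sigma=\frac{{}_2F_1(-j,\,l+m+\eta;\,1+\eta;\,1)}{(-b)^j\,j!\,(l+m+\eta)_j}=\frac{(1-l-m)_j}{(-b)^j\,j!\,(l+m+\eta)_j\,(1+\eta)_j}.$$
Every factor of $(1-l-m)_j$ is at most $-2m$, so $\Sigma\neq0$.

By Lemmas 5 and 6, the residue (3.9) is a non-zero rational function of $(\omega,s)$ whenever $l\in\Lambda$ and $1\le m\le l$. Countably many such functions vanish only on a null subset of $\mathbb R^2$. This proves Proposition 4. ∎

## 4 The general case

In Secs. 4.1–4.3, $\mathfrak g\not\cong\mathfrak{sl}(2,\mathbb R)$, and $(\omega,s)$ is fixed as in Proposition 4.

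### 4.1 Failure of tameness

Let $0<t\le1$. Take $m=\lceil tl\rceil$ and let $l\to\infty$ in $\Lambda$. The non-real points $a_{l,m}$ tend to $-b/t^2$. So the poles of the $\gamma_n$ accumulate at every point of $(-\infty,-b]$.

Choose affine coordinates $(a,y)$ on the complex parameter space, such that $y=0$ is the line $(\omega J,C_a)$ and (3.1) is of the form considered in Lemma 1. By that lemma, $\gamma$ crosses at no point of $(-\infty,-b]$. By Lemma 2 it is not tame. This is the "only if" part of Theorem 1.

### 4.2 The natural boundary

We use three published facts about functions of several complex variables.

**(F1)** A subset of $\mathbb R^q$ that is not Lebesgue-null is not pluripolar in $\mathbb C^q$. A non-pluripolar set contains a non-empty locally pluriregular subset ([18]; see also [19, Remark 2.1(f)]).

**(F2)** (Rothstein's theorem, in the form [19, Theorem 4.1].) Let $B$ be a polydisc, let $D'\subset D$ be discs, and let $F$ be holomorphic on $B\times D'$. Suppose that $F(A,\cdot)$ extends meromorphically to $D$ for every $A$ in a locally pluriregular set $\mathcal A\subset B$. Then $F$ extends meromorphically to a neighbourhood of $(B\times D')\cup(\mathcal A\times D)$.

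**(F3)** A meromorphic function on a domain in $\mathbb C^q$ extends meromorphically to its envelope of holomorphy [20, Theorem 3.6.6].

Suppose that Theorem 2(i) fails for our $J$ and $b$. Since $\gamma$ is real for real $A$ and $a>0$, it suffices to consider continuation from above. There are countably many discs with rational centre and radius. Hence there is one disc $D$, with real centre $x_0<-b$, such that $\gamma(A,C_a)$ extends meromorphically from $D\cap\mathbb U$ to $D$ for all $A$ in a set $\mathcal A\subset\mathfrak g$ that is not null. By (F1), we may replace $\mathcal A$ by a locally pluriregular subset.

Choose $A_0\in\mathcal A$ and $a_0\in D\cap\mathbb U$ at which $\mathscr T$ is invertible. Use a Möbius coordinate in which $D$ is the unit disc and $a_0$ is its centre. Then $\gamma$ is holomorphic on a small polydisc $B\times D'$ centred at $(A_0,a_0)$, with $D'\subset\mathbb U$.

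Let $D''$ be a concentric disc, relatively compact in $D$, that contains $D'$ and $x_0$. By (F2), $\gamma$ extends meromorphically to $B''\times D''$ for some polydisc $B''$ centred at $A_0$. Together with (2.3), this shows that $\gamma$ is meromorphic on
$$(\mathfrak g_{\mathbb C}\times D')\cup(B''\times D'').$$
This is a complete Reinhardt domain about $(A_0,a_0)$, and its envelope of holomorphy is its logarithmically convex hull. Since the first piece is unbounded in every direction of $\mathfrak g_{\mathbb C}$, that hull is $\mathfrak g_{\mathbb C}\times D''$.

By (F3), $\gamma$ extends meromorphically to $\mathfrak g_{\mathbb C}\times D''$. The extension agrees with (2.3) on the connected set $\mathfrak g_{\mathbb C}\times(D''\cap\mathbb U)$. In particular, $(a,y)\mapsto\gamma(\omega J+y,C_a)$ crosses at $x_0$. This contradicts Lemma 1, because the poles (3.2) accumulate at $x_0$. Theorem 2(i) is proved. ∎

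The degeneracy of $C_a$ plays no part in this result. The Casimir operator $\sum\mathscr D_{P_i}^2-\sum\mathscr D_{Y_i}^2$ of $\mathfrak g$ annihilates the functions on $S$. So adding $t(\sum P_i\otimes P_i-\sum Y_i\otimes Y_i)$ to $C_a$ changes $\gamma$ only by the constant $2t\langle\chi,\rho\rangle$. For $0<t<1$ and $a\ge0$, the resulting covariance is positive definite.

### 4.3 Absence of differential equations

For $l\in\Lambda$, the coefficient $\gamma_{2l}$ has at least $l$ new poles. By Lemma 3, the function $f$ of (3.1) satisfies no algebraic partial differential equation.

To pass to generic planes, consider the germs
$$F(x,y)=\gamma(p+xp_1+yp_2),$$
where $p\in\mathcal P_+$ and $p_1,p_2$ are real directions. Fix a finite list of distinct monomials in $x$, $y$, $F$ and its derivatives. Their Taylor coefficients at the origin are analytic functions of $(p,p_1,p_2)$, on a connected open set.

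For the plane of $f$ these monomials are linearly independent, so some maximal minor of their array of Taylor coefficients is non-zero there. That minor is then non-zero almost everywhere. There are countably many lists, and this proves Theorem 2(ii) for planes.

The same argument applies to lines, provided that each finite list of distinct monomials in $x,F,F',\dots$ is independent on at least one line. Suppose that some list were dependent for all the functions $F(x)=f(1+x,\varepsilon)$, $\varepsilon\in\mathbb R$. Its Wronskian in $x$ would then vanish identically in $(x,\varepsilon)$. The Wronskian of distinct monomials is a non-zero differential polynomial. So $f$ would satisfy an algebraic partial differential equation, which is impossible. Theorem 2 is proved. ∎

### 4.4 Real 2×2 matrices

For completeness, we check tameness for $\mathfrak{sl}(2,\mathbb R)$ without using the explicit formula of [5].

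Here $S$ is the circle $|w|=1$. The $\mathscr D_Z$ are the vector fields with quadratic polynomial coefficients, and each $\mathscr D_Z\sigma$ is a Laurent polynomial. With $y=u'$, Equation (2.2) reads
$$Q(w)\,y'+P(w)\,y=\gamma-\varphi(w).$$
The functions $Q$, $P$ and $\varphi$ are Laurent polynomials, linear in $(A,C)$, and $Q$ is a general quartic. Let $\Theta$ be the product of the discriminant of $Q$ with its leading and constant coefficients.

Let $y_0,y_1,y_2$ solve the equation with right-hand sides $0,\varphi,1$, and with values $1,0,0$ at a base point. Then $y=\gamma y_2-y_1+cy_0$ for some constant $c$. The function $y$ must return to its initial value after one turn, and must satisfy $\oint y\,dw=0$. These are two linear equations for $(\gamma,c)$, and they are uniquely solvable on $\mathcal P_+$.

For a fixed contour, the coefficients of these equations are holomorphic in $(A,C)$ as long as no zero of $Q$ meets the contour. Neither unique solvability nor the value of $\gamma$ changes when the contour is deformed in the complement of the origin and the zeros of $Q$.

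Along a path in $\{\Theta\ne0\}$, these five points remain finite and distinct. The contour can therefore be carried along by an isotopy, and Cramer's rule continues $\gamma$ meromorphically. This completes the proof of Theorem 1. ∎

## 5 The Anderson model

Kappus and Wegner [21] found that the weak-disorder expansion is anomalous at the band centre. Derrida and Gardner [22] and Bovier and Klein [23] studied its small denominators at the other energies $2\cos(\pi p/l)$. To prove Theorem 3 we need the corresponding residues for all $l$.

### 5.1 The weak-disorder expansion

Write $E=z+1/z$ with $|z|<1$, and put $q=z^2$. The free Green function is $z^{|x-y|}/(z^{-1}-z)$. Differentiating $\Omega$ in $\varepsilon$ and expanding the resolvent gives $\Omega=-\ln z+\sum_{n\ge1}\Omega_n\varepsilon^n$, where
$$\Omega_n=-\frac1{n\,(z^{-1}-z)^n}\sum_{x_1,\dots,x_n}\mathbb E(v_{x_1}\cdots v_{x_n})\ z^{|x_1-x_2|+\dots+|x_n-x_1|}.\tag{5.1}$$
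The sum runs over $\mathbb Z^n$ modulo translations. Since the potential is bounded, the series converges for small complex $\varepsilon$, locally uniformly in $E\in\mathbb U$.

Group the terms of (5.1) according to the relative order of the $x_i$, ties included. The expectation depends only on this pattern. The closed path $x_1,\dots,x_n,x_1$ crosses each gap between consecutive occupied sites $2k$ times, where $k\ge1$ is at most the number of points on either side. Summing over the length of that gap gives a factor $q^k/(1-q^k)$.

Hence $\Omega_n$ is rational in $z$. If $l\ge2$ and $n<2l$, it is regular wherever $q$ is a primitive $l$-th root of unity.

### 5.2 The residues at the anomalies

For $n=2l$, a singular pattern has a gap with $l$ points on each side, and the path alternates between the two sides. There is only one such gap, and $x_1$ may lie on either side of it. The singular patterns therefore contribute
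$$2B_l(q)^2\,\frac{q^l}{1-q^l}$$
to the sum in (5.1), where
$$B_l(q)=\sum_{\min(i_1,\dots,i_l)=0}\mathbb E(v_{i_1}\cdots v_{i_l})\,q^{i_1+\dots+i_l}=(1-q^l)\ \mathbb E\Big[\Big(\sum_{i\ge0}q^iv_i\Big)^l\Big].$$

Let $\langle v^k\rangle_c$ be the $k$-th cumulant of $v_0$. The $k$-th cumulant of $\sum_iq^iv_i$ is $\langle v^k\rangle_c/(1-q^k)$. When the $l$-th moment is expressed through cumulants, only the term $k=l$ is singular at a primitive $l$-th root of unity. So $B_l=\langle v^l\rangle_c$ at such a root, and near it
$$\boxed{\ \Omega_{2l}=-\frac{\langle v^l\rangle_c^{\,2}}{l\,(z^{-1}-z)^{2l}\,(1-z^{2l})}+O(1).\ }\tag{5.2}$$

Infinitely many cumulants are non-zero. Otherwise $\mathbb E\,e^{tv_0}$ would be the exponential of a polynomial. Being of exponential type, it would be the exponential of a linear function, and $v_0$ would be constant.

The primitive $l$-th roots of unity become dense on the circle as $l\to\infty$. By (5.2), the number of new poles of $\Omega_n$ is therefore unbounded, and the corresponding energies accumulate at every point of $(-2,2)$. Near such a point, $z(E)$ continues to a local coordinate. Lemmas 1 and 2 show that $\Omega$ is not tame.

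Finally, suppose that $\Omega$ satisfies an algebraic partial differential equation. Change the variable from $E$ to $z$, and substitute $\Omega=F-\ln z$ with $F=\sum_{n\ge1}\Omega_n\varepsilon^n$. The equation becomes a polynomial in $\ln z$. Since $\ln z$ is transcendental over $\mathbb C(z)$, each coefficient of this polynomial vanishes on $F$. At least one coefficient is a non-zero differential polynomial, and this contradicts Lemma 3. Theorem 3 is proved. ∎

## 6 Summary

Among the non-compact simple Lie algebras, and for exponents satisfying (1.3), only $\mathfrak{sl}(2,\mathbb R)$ has a tame scaling function. It is also the only one in which no non-zero rotation commutes with a non-zero strain. In every other case such a pair gives the angular diffusion two independent quantum numbers, and the resulting resonances do not cancel. They produce a natural boundary, and they rule out algebraic differential equations on generic lines and planes. In the Anderson model with bounded disorder, the anomalies at the energies $2\cos(\pi p/l)$ likewise rule out tameness and algebraic differential equations.

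These results concern the general scaling function. They leave room for solvable subfamilies, such as those of [6–8]. We have proved the natural boundary on the line (1.4), and we do not know whether one occurs on almost every line. Exponents that vanish for isotropic noise, such as the middle exponent of SL(3,ℝ), are not covered.

## Appendix. Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** Let $\Theta$ be as in the definition of tameness. Choose linear coordinates $y=(\zeta,y')$ such that $\Theta(x,\zeta,0)\not\equiv0$. Write
$$\Theta(x,\zeta,0)=\zeta^k\,\Theta_1(x,\zeta),\qquad\Theta_1(x,0)\not\equiv0.$$
Let $x_0$ be real, with $\Theta_1(x_0,0)\neq0$. This excludes only a discrete set.

Take a small disc $D$ centred at $x_0$, and a disc $D'$ relatively compact in $D\cap\mathbb U$. Choose $r>0$ small, and then a small polydisc $B'$ about $y'=0$. Then $f$ is meromorphic on
$$V_1=D'\times\{|\zeta|<r\}\times B',$$
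and $\Theta$ has no zero on
$$V_2=D\times\{r/2<|\zeta|<r\}\times B'.$$

By tameness, $f$ continues along every path in $V_2$ that starts in $V_1\cap V_2$. The fundamental group of $V_2$ is generated by a loop in $V_1\cap V_2$, so this continuation is single-valued. Thus $f$ is meromorphic on the Hartogs figure $V_1\cup V_2$. By (F3) it extends to $D\times\{|\zeta|<r\}\times B'$. The extension agrees with $f$ near the connected set $(D\cap\mathbb U)\times\{0\}$. ∎

**Proof of Lemma 3.** Let $f$ denote the series, and put $\theta=\varepsilon\partial_\varepsilon$. After clearing powers of $\varepsilon$, the equation takes the form $P[f]=0$. Here $P$ is a non-zero polynomial in $x$, $\varepsilon$ and variables $y_{ij}$, evaluated at $y_{ij}=\partial_x^i\theta^jf$.

Choose such a $P$ of least total degree in the $y_{ij}$, and put $P_{ij}=\partial P/\partial y_{ij}$. By minimality, the series $P_{ij}[f]$ are not all zero. Let $\nu$ be the least of their orders in $\varepsilon$, and let $p_{ij}\in\mathbb C(x)$ be their coefficients of $\varepsilon^\nu$.

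For $n>\nu$, put $f_{<n}=\sum_{k<n}f_k\varepsilon^k$. Taylor's formula about $f$ gives
$$P[f_{<n}]=-\sum_{i,j}P_{ij}[f]\ \partial_x^i\theta^j(f-f_{<n})+O(\varepsilon^{2n}).$$
The coefficient of $\varepsilon^{n+\nu}$ in this identity is
$$\sum_i\Big(\sum_jp_{ij}(x)\,n^j\Big)f_n^{(i)}(x)=-[\varepsilon^{n+\nu}]\,P[f_{<n}].\tag{A.1}$$
In $\mathbb C$, the right-hand side has poles only at the poles of $f_0,\dots,f_{n-1}$.

Let $I$ be the largest $i$ for which some $p_{ij}$ is non-zero, and put $q_n=\sum_jp_{Ij}\,n^j$. For all large $n$, $q_n$ is a non-zero rational function, and the number of its zeros is bounded independently of $n$.

Suppose that $f_n$ has a pole at a point where all the $p_{ij}$ are regular and $q_n$ does not vanish. Then the left-hand side of (A.1) has a pole there, because the term $i=I$ is more singular than the others. So every new finite pole of $f_n$ is a pole of some $p_{ij}$ or a zero of $q_n$. The number of such points is bounded. ∎
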